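# The Sharp Threshold for Global Regularity of Initially Uncongested Traffic in the Inviscid Macroscopic Model of Bidirectional Cruise Control

Claude

*Autonomous unpublished manuscript*

**Abstract**

Karafyllis, Theodosis and Papageorgiou derived a macroscopic model for vehicles under bidirectional inviscid Adaptive Cruise Control (ACC) and found global, exponentially convergent solutions for small initial density. In these solutions the density never exceeds the interaction density $\bar\rho$, so the vehicles never interact. We determine how far their result can be extended for initial data with $0<\inf\rho_0\le\sup\rho_0<\bar\rho$. Under two assumptions on the controller, which hold for the functions used by those authors, a global solution with $C^1$ density and $C^2$ speed exists if and only if $\rho_0\le\bar\rho(1+v_0'/\omega)$ everywhere, where $\omega$ is the relaxation rate. The obstruction is local and applies to violations of any size. In particular, some analytic data arbitrarily close to the equilibrium of density $\bar\rho$ lose this regularity in finite time. Without the two assumptions, the same inequality characterizes the existence of a global $C^1$ solution with bounded interaction force.

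## 1. Introduction

A cruise controller determines both the motion of individual vehicles and the properties of the traffic stream that they form. In the bidirectional inviscid ACC model of Karafyllis, Theodosis and Papageorgiou [5], each vehicle relaxes to a speed set-point and is repelled by neighbors that are closer than a given distance. Every finite string has a global solution, which approaches the set of equilibria. The macroscopic model formally derived in [5] describes a fluid whose pressure vanishes below an interaction density $\bar\rho$. It has since been extended to viscous and pseudo-relativistic controllers and has led to a nonlinear heat equation, see [6], [7], [15]. Its global smooth solutions were obtained in [5, Theorem 3.2] under a smallness condition that keeps the pressure equal to zero. To our knowledge, no necessary condition for their existence has been given.

Gas dynamics suggests two different answers. When the sound speed is positive, damping preserves the smoothness of small perturbations of constant states (see for instance [4]). Singularities then require sufficiently strong compression, as quantified by the critical thresholds of Li and Liu for traffic and relaxation models [10], [11]. For the undamped polytropic gas, an exact criterion was proved by Chen, Pan and Zhu [3], following Lax [8]. On the other hand, a sufficiently regular gas surrounded by vacuum cannot remain regular forever, with or without damping [12], [13]; see also [9] for a local argument near vacuum. These results rest on moment identities, in the spirit of [14], and are related to the finite waiting time of interfaces in porous medium flow [1].

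The model in [5] is covered by neither theory. Its sound speed vanishes on an interval of positive densities. Moreover, the gain that enforces the speed limits depends on the density gradient, so the system is fully nonlinear. If $\Xi$ is the interaction force and $u$ the speed error, the energy balance controls the integral of $|\Xi|u^2$, whereas a moment identity requires the integral of $|\Xi||u|$. These identities therefore leave open the possibility that small, rapid oscillations generate enough friction to hold a pressure difference indefinitely.

This paper finds the exact threshold. For initial data with the regularity used in [5] and with $0<\inf\rho_0\le\sup\rho_0<\bar\rho$, we prove the following:

- If $\rho_0\le\bar\rho(1+v_0'/\omega)$ everywhere, the classical solution is unique, global and exponentially convergent.
- If this inequality fails at one point and the controller satisfies assumptions (A1), (A2) below, no solution with $\rho\in C^1$ and $v\in C^2$ exists beyond a finite time (Theorem 3.1).
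- This time is bounded in terms of the data on a short piece of road, whatever the traffic does elsewhere (Theorem 3.2).
- Without (A1), (A2), failure of the inequality still forces $\Xi$ to be unbounded along any global $C^1$ solution (Theorem 3.3).

The first item is an easy refinement of [5]; the contribution is the converse. Its proof uses Riccati equations along characteristics as in [8], a maximum principle for gradient variables as in [2], and a moment identity as in [12], [13], [14]. The main new step is a one-sided estimate for the fully nonlinear system. It bounds the rate at which pressure can rise ahead of a vehicle that never interacts, and it needs no information about the traffic further downstream.

Section 2 recalls the model, and Section 3 states the results. Examples are given in Section 4, the proofs in Section 5, and the remaining questions in Section 6.

**Notation.**

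* $\Re$ is the real line and $s^+=\max(s,0)$.
* $W^{k,\infty}(\Re)$ consists of the functions whose weak derivatives of order $0,\dots,k$ are bounded, and $\|\cdot\|_\infty$ is the sup norm.
* The subscripts $t,x,m,s,u$ denote partial derivatives, and $v[t]$ is the profile $v(t,\cdot)$.

## 2. The Macroscopic Inviscid ACC Model

### *2.1. Description of the model*

Fix constants $\mu>0$, $0<v^*<v_{\max}$ and $0<\bar\rho<\rho_{\max}$. The density $\rho$ and the speed $v$ satisfy, for $t\ge0$ and $x\in\Re$,

$$\rho_t+(\rho v)_x=0,\qquad v_t+vv_x=\Xi-k(\Xi)(v-v^*), \tag{2.1}$$

$$\Xi=-\rho_x\big(2\Phi'(\rho)+\rho\Phi''(\rho)\big),\qquad k(s)=\mu+\frac{v_{\max}f(s)}{v^*(v_{\max}-v^*)}-\frac{s}{v^*}, \tag{2.2}$$

$$0<\rho<\rho_{\max},\qquad 0\le v\le v_{\max}. \tag{2.3}$$

Here $f\in C^1(\Re)$ is non-decreasing with $f(s)\ge s^+$, which gives $k\ge\mu$. We set $\omega=k(0)$. The potential $\Phi\in C^2((0,\rho_{\max}))$ is convex, vanishes on $(0,\bar\rho]$, has positive derivative on $(\bar\rho,\rho_{\max})$, and tends to $+\infty$ at $\rho_{\max}$. This is model (3.4)–(3.6) of [5], except that $\Phi\in C^3$ is required there.

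Our finite-time results use two further assumptions.

**(A1)** $f'$ is Lipschitz, $0\le f'\le1$, and $f'(s)=1$ for $s\ge0$.

**(A2)** On some interval $(\bar\rho,\rho_1)$, the function $\Phi$ is $C^3$ and $\Phi'''$ is bounded and non-negative.

Assumption (A1) holds for the function used in the simulations of [5] and [6], whose derivative is $f'(s)=\min(1,(1+s/\varepsilon)^+)$ with $\varepsilon>0$. Assumption (A2) holds for $\Phi(\rho)=((\rho-\bar\rho)^+)^j/(\rho_{\max}-\rho)$ with $j\ge3$. It also holds for $\Phi(\rho)=V(1/\rho)$, where $V(s)=((\lambda-s)^+)^3/(s-L)$ is the potential of those simulations, $\lambda=1/\bar\rho$ and $L=1/\rho_{\max}$.

Initial data $(\rho_0,v_0)$ are called *admissible* if they satisfy (2.3) and

$$\rho_0\in C^1(\Re)\cap W^{1,\infty}(\Re),\qquad v_0\in C^2(\Re)\cap W^{2,\infty}(\Re),\qquad \inf\rho_0>0 .$$

A *classical solution* on $[0,T]$ is a pair $\rho,v\in C^1([0,T]\times\Re)$ that satisfies (2.1)–(2.3) and the initial condition. It is *regular* if also $v\in C^2([0,T]\times\Re)$. No uniform bound on derivatives is required. A solution is *global* if it is defined for all $t\ge0$.

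### *2.2. Solutions without interaction*

Replacing $\Xi$ by zero in (2.1) gives the *pressureless system*. For admissible data with $\inf v_0'>-\omega$, it is shown in [5, Theorem 3.2] that this system has a unique global solution, and that

$$\|v[t]-v^*\|_\infty\le e^{-\omega t}\|v_0-v^*\|_\infty,\qquad \sup_{t\ge0,\,x\in\Re}e^{\omega t}\,|\rho(t,x)-\rho_\infty(x-v^*t)|<+\infty \tag{2.4}$$

for some bounded $\rho_\infty\in C^1(\Re)$. The explicit formulas (6.46)–(6.48) of [5] show that $\rho\in C^1$ and $v\in C^2$, which is the reason for our definition of a regular solution. It is deduced in [5] that this pair solves the full model when

$$\sup\rho_0\le\bar\rho\big(1+\omega^{-1}\min(0,\inf v_0')\big). \tag{2.5}$$

We define

$$\psi(x)=\rho_0(x)-\bar\rho\big(1+\omega^{-1}v_0'(x)\big), \tag{2.6}$$

and we call $x$ a *free point* if $\rho_0(x)<\bar\rho$ and $\psi(x)\le0$. A vehicle that starts at a free point never interacts, as long as the solution is classical (Lemma 5.1).

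## 3. The Critical Threshold

### *3.1. Breakdown in finite time*

The first theorem shows that (2.5) can be relaxed to a pointwise inequality, and no further.

**Theorem 3.1:** *Suppose that (A1), (A2) hold, and let $(\rho_0,v_0)$ be admissible with $\sup\rho_0<\bar\rho$. A global regular solution exists if and only if*

$$\rho_0(x)\le\bar\rho\big(1+\omega^{-1}v_0'(x)\big)\quad\text{for all }x\in\Re. \tag{3.1}$$

*If (3.1) holds, this solution is the only classical solution, and it satisfies $\Xi\equiv0$ and (2.4). If (3.1) fails, there is $T^*<+\infty$ such that no regular solution exists on $[0,T^*]$.*

Thus, under these assumptions, initially uncongested traffic remains regular forever exactly when the vehicles never interact. Necessity follows from a local result, which also covers some initially congested states.

**Theorem 3.2:** *Suppose that (A1), (A2) hold, and let $(\rho_0,v_0)$ be admissible. Let $a<b$ be such that $\psi(a)=0$, $\psi\ge0$ on $[a,b]$, and $\psi$ does not vanish identically on any interval $[a,x]$ with $x>a$. Assume one of the following:*

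*(i) $\rho_0(a)<\bar\rho$;*

*(ii) $v_0\equiv v^*$ on $[a,b]$, and $a$ is a limit of free points.*

*Then there is $T^*<+\infty$, depending only on the model and on the restriction of the data to $[a,b]$, such that no regular solution exists on $[0,T^*]$.*

**Remarks: (i)** No smallness is assumed. Outside $[a,b]$ the speeds may reach the limits in (2.3), and the density may be arbitrarily close to $\rho_{\max}$.

**(ii)** Congestion alone does not cause breakdown, since $v\equiv v^*$ with a constant density above $\bar\rho$ is a global solution. The obstruction lies at the rear edge of a congested region. The vehicles there must fall back to release the pressure, but in a classical solution the vehicle that starts at $a$ never feels a force.

### *3.2. General controllers and the onset of interaction*

The threshold is the same for the entire class of controllers in [5], if the interaction force is required to remain bounded.

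**Theorem 3.3:** *Let $f,\Phi$ be as in Section 2.1, without (A1), (A2). Let $(\rho_0,v_0)$ be admissible, and let $a<b$ be free points with $\int_a^b\psi(x)dx>0$. There are constants $C,T_0>0$ such that every classical solution on $[0,T]$ with $T\ge T_0$ satisfies*

$$\sup_{[0,T]\times\Re}k(\Xi)\ge T/C. \tag{3.2}$$

*Consequently, admissible data with $\sup\rho_0<\bar\rho$ have a global classical solution with bounded $\Xi$ if and only if (3.1) holds.*

One might suspect that regularity is always lost as soon as the density reaches $\bar\rho$. The next result, whose hypotheses are compatible with (A1), (A2), shows that this is not so.

**Proposition 3.4:** *Suppose that $f$ is affine near $0$ and that $\Phi(\rho)=(\rho-\bar\rho)^4\Phi_1(\rho)$ for $\rho\ge\bar\rho$, with $\Phi_1$ analytic and positive near $\bar\rho$. Let the data be admissible, analytic and periodic with a common period, with $\max\rho_0<\bar\rho$ and $\max\psi>0$. Then there is a regular solution on some interval $[0,T]$ with $\max\rho[T]>\bar\rho$.*

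## 4. Illustrative Examples

Assumptions (A1), (A2) are in force in this section.

**Example 1:** (The congestion belt of [5]). Example 3 of [5] has $v^*=1$, $\omega=1.2$ and

$$\rho_0=0.1+5z^2,\qquad v_0=1-8z^3,\qquad z=(x(1-x))^+ .$$

Let $\bar\rho>\max\rho_0=0.4125$. Condition (2.5) requires $\bar\rho$ to be at least approximately $0.642$. By Theorem 3.1, a global regular solution exists exactly when

$$\bar\rho\ge\max_{x\in[0,1]}\frac{0.1+5z^2}{1-20z^2(1-2x)}\approx0.520 .$$

**Example 2:** (Small analytic perturbations). Let $\rho_0=(1-\varepsilon)\bar\rho$ and $v_0=v^*+\omega p\sin x$, where $0<\varepsilon<1$ and $0\le\omega p\le\min(v^*,v_{\max}-v^*)$. Then $\psi=-\bar\rho(\varepsilon+p\cos x)$, so a global regular solution exists if and only if $p\le\varepsilon$. The pressureless system is globally smooth for all $p<1$, so the repulsion lowers the threshold.

Taking $p=2\varepsilon\to0$ gives data without a global regular solution that converge to the equilibrium $(\bar\rho,v^*)$ in every $C^j$ norm. Breakdown can also occur arbitrarily late: for $p>\varepsilon$ the density stays below $\bar\rho$ until the time $\omega^{-1}\ln(p/(p-\varepsilon))$.

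**Example 3:** (Traffic at the set-point). Let $v_0\equiv v^*$ and $\rho_0=\bar\rho+\varepsilon\sin x$, where $0<\varepsilon<\min(\bar\rho,\rho_{\max}-\bar\rho)$. Case (ii) of Theorem 3.2 applies with $a=0$. There is no global regular solution, however small $\varepsilon$ is.

## 5. Proofs of Main Results

We work in mass coordinates. Given a classical solution and a point $a\in\Re$, label the vehicle that starts at $x$ by $m=\int_a^x\rho_0$. Since $v$ is bounded and $C^1$, its trajectory is well defined. Let $\tau(t,m)$, $u(t,m)$, $F(t,m)$ be the values of $1/\rho$, $v-v^*$, $\Xi$ along this trajectory. Set

$$\lambda=1/\bar\rho,\qquad V(\tau)=\Phi(1/\tau),\qquad P=-V'(\tau),\qquad c=\sqrt{V''(\tau)} .$$

Thus $P=\rho^2\Phi'$ and $c^2=2\rho^3\Phi'+\rho^4\Phi''$. The functions $V,P,c$ vanish for $\tau\ge\lambda$ and are positive for $\tau<\lambda$. The model becomes

$$\tau_t=u_m,\qquad u_t=F-k(F)u,\qquad F=-P_m=c^2\tau_m . \tag{5.1}$$

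We have $\tau,u\in C^1$, and $u\in C^2$ if the solution is regular. The solution of the first two equations with $F=0$ is

$$u^0=e^{-\omega t}u(0,m),\qquad \lambda-\tau^0=e^{-\omega t}w_0+(1-e^{-\omega t})w_\infty, \tag{5.2}$$

where $w_0=\lambda-1/\rho_0$ and $w_\infty=\psi/(\bar\rho\rho_0)$ are $C^1$ functions of $m$. Since $P$ is non-increasing, for $0<\varepsilon<\lambda-1/\rho_{\max}$ we have

$$(\lambda-\tau)^+\le\varepsilon+\lambda P(\tau)/P(\lambda-\varepsilon). \tag{5.3}$$

Three lemmas precede the proofs of the theorems.

**Lemma 5.1:** *Consider a classical solution on $[0,T]$. If $w_0(m)<0$, let $t_*(m)\in(0,+\infty]$ be the first time at which $\tau^0(t,m)=\lambda$. Then $(\tau,u)=(\tau^0,u^0)$ at $(t,m)$ for $t\le\min(t_*(m),T)$. If $m$ labels a free point or a limit of free points, then this equality and $\tau\ge\lambda$ hold for all $t\in[0,T]$.*

**Proof of Lemma 5.1:** Suppose that $\tau(t,m)>\lambda$ for $t\in[0,s]$. By compactness the same is true for nearby labels. For these labels $F=0$ on $[0,s]$, so $u=u^0$ and then $\tau=\tau^0$. By continuity the equalities persist up to the first time at which $\tau(t,m)=\lambda$, which must therefore be $t_*(m)$. Free points have $w_\infty\le0$, hence $t_*=+\infty$. The statement for their limits follows by continuity. ◁

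For the next two lemmas we assume (A1), (A2). Put $\sigma=1/(v_{\max}-v^*)$ and $\Gamma=\max(\sigma,1/v^*)$. By (A1),

$$-1/v^*\le k'\le\sigma,\qquad k(s)=\omega+\sigma s\ \text{ for }s\ge0,\qquad |k(s)-\omega-\sigma s|\le Cs^2\ \text{ for }s\in\Re. \tag{5.4}$$

By (A2), for $\bar\rho<\rho<\rho_1$ we have $\frac{d}{d\rho}c^2=6\rho^2\Phi'+6\rho^3\Phi''+\rho^4\Phi'''\ge3c^2/\rho$. In this range, therefore,

$$\kappa:=-c'(\tau)/c(\tau)\ge3\rho/2\ge\bar\rho . \tag{5.5}$$

Define

$$R(\tau)=\int_\tau^\lambda c(l)dl,\qquad q(u)=\sqrt{1+u/v^*},\qquad \beta=1-k'(F)u,$$

$$z_1=R+u,\qquad z_2=R+\int_u^0\frac{dl}{q(l)},\qquad Z=\max(z_1,z_2).$$

Then $R\ge0$ and $Z\ge R+|u|$. Moreover $Z=z_1$ for $u\ge0$ and $Z=z_2$ for $u\le0$. By (2.3) and (5.4), $\beta\ge0$ always, and $\beta\ge q^2$ when $u\le0$. Writing $u_t=q^2F-(k(F)+F/v^*)u$ and using $R_t=-cu_m$ and $cR_m=-F$, we obtain for $u>-v^*$

$$(\partial_t+c\,\partial_m)z_1=-k(F)u,\qquad (\partial_t-cq\,\partial_m)z_2=\big(k(F)+F/v^*\big)u/q. \tag{5.6}$$

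Both $k(F)$ and $k(F)+F/v^*$ are at least $\mu$.

Fix $\delta>0$ so small that $\Gamma\delta\le1/2$ and

$$R(\tau)\le\delta\quad\Longrightarrow\quad 1/\tau<\rho_1,\quad c\le1,\quad 160\,\Gamma c\le\bar\rho . \tag{5.7}$$

If $w\ge0$ has Lipschitz constant $K$ and $w(0)=0$, then integration of $(w^2)'\le2Kw$ gives

$$w(x)^2\le2K\int_0^xw(l)dl . \tag{5.8}$$

By (A2), this applies to $c^2$ as a function of $\lambda-\tau$. Hence

$$c^4\le CP\quad\text{whenever }R\le\delta . \tag{5.9}$$

**Lemma 5.2:** *Consider a classical solution on $[0,T]$, and let $0\le t_2<t_3\le T$ and $\xi>0$. Suppose that $Z\le\delta$ on $\{t_2\}\times[0,\xi]$, and that $c=0$ and $Z\le\delta$ on $[t_2,t_3]\times\{0\}$. Then there is a $C^1$ function $\gamma:[t_2,t_3]\to[0,\xi]$ with $\gamma(t_2)=\xi$ and $\dot\gamma=-(c\sqrt\beta)(t,\gamma)$, such that $Z(t,m)\le\delta$ for $0\le m\le\gamma(t)$.*

**Proof of Lemma 5.2:** Extend $c\sqrt\beta$ continuously by zero to $m<0$. Peano's theorem gives $\gamma$, which is non-increasing and cannot become negative.

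Take $\varepsilon>0$ with $\delta+\varepsilon(1+t_3-t_2)<v^*$. Suppose that $Z$ reaches the value $\delta+\varepsilon(1+t-t_2)$ in the region $0\le m\le\gamma(t)$, and take such a point with the smallest $t$. At this point $t>t_2$, $m>0$ and $u>-v^*$.

If $u\ge0$, comparison with earlier points gives $(\partial_t+c\,\partial_m)z_1\ge\varepsilon$, contradicting (5.6). If $u<0$, we have $\partial_mz_2\ge0$ and $(\partial_t-c\sqrt\beta\,\partial_m)z_2\ge\varepsilon$; when $m=\gamma(t)$, the latter derivative is taken along $\gamma$. Since $q\le\sqrt\beta$, it follows that $(\partial_t-cq\,\partial_m)z_2\ge\varepsilon$, again contradicting (5.6). Letting $\varepsilon\to0$ proves the lemma. ◁

We next introduce the gradient variables

$$h=u_m,\qquad B(F,u)=\int_0^F\sqrt{1-k'(l)u}\,dl,\qquad \Theta=B/c,\qquad \alpha_\pm=h\pm\Theta,$$

with $\Theta=0$ where $c=0$. Since $|\Theta|\le Cc|\tau_m|$, the function $\Theta$ is continuous. We also set

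$$D_\pm=\partial_t\mp c\sqrt\beta\,\partial_m,\qquad \nu=\bar\rho/64,\qquad Y_0=96\omega/\bar\rho,$$

$$\chi_1=c^{3/4},\qquad y_1=\chi_1(|h|-\Theta),\qquad \chi_2=e^{-\bar\rho\tau/3},\qquad y_2=\chi_2(|h|+|\Theta|).$$

Observe that $y_1=\chi_1\max(-\alpha_+,\alpha_-)$ and $y_2=\chi_2\max(|\alpha_+|,|\alpha_-|)$.

**Lemma 5.3:** *Consider a regular solution on $[0,T]$ and a point with $0<t<T$ and $Z\le\delta$. The following hold at this point, and the functions being differentiated are $C^1$ near it.*

*(a) If $y_1\ge Y_0$ and the sign is chosen so that $\pm h\le0$, then $y_1=\mp\chi_1\alpha_\pm$ and $D_\pm(\chi_1\alpha_\pm)\le-\nu y_1^2$.*

*(b) If $y_2\ge Y_0$, $c>0$ and the sign is chosen so that $\pm h\Theta\ge0$, then $y_2=|\chi_2\alpha_\pm|$ and $D_\pm(\chi_2\alpha_\pm)\le-\nu y_2^2$.*

*(c) If $y_2\ge Y_0$ and $c=0$, then $y_2=|\chi_2h|$ and $(\chi_2h)_t\le-\nu y_2^2$.*

**Proof of Lemma 5.3:** Since $\Gamma|u|\le1/2$, we have $1/2\le1-k'(l)u\le3/2$ for all $l$. The implicit function theorem, applied to $u_t=F-k(F)u$, shows that the continuous function $F$ is $C^1$ near the point. Therefore

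$$h_t=\beta F_m-kh. \tag{5.10}$$

We begin with (c), where $F=0$. We claim that $F_m=0$. If $\tau>\lambda$, or if $\tau=\lambda$ and $\tau_m\ne0$, then $F$ vanishes on at least one side of the point. If $\tau=\lambda$ and $\tau_m=0$, the claim follows from $F=c^2\tau_m$ and the Lipschitz continuity of $c^2$. Hence $(\chi_2h)_t=-\chi_2(\omega h+\bar\rho h^2/3)$. Since $\chi_2\le1$ and $|h|\ge Y_0$, this proves (c).

In (a) and (b) we have $c>0$. Differentiating $P_t=-c^2h$ with respect to $m$ gives $F_t=c^2h_m-2\kappa Fh$. Let $r=F\sqrt\beta/B$, with $r=1$ if $F=0$, so that $r\ge1/\sqrt3$. The chain rule gives

$$\Theta_t=c\sqrt\beta\,h_m-(2r-1)\kappa h\Theta+B_uu_t/c,$$

$$c\sqrt\beta\,\Theta_m=\beta F_m+\sqrt\beta\,B_uh+r\kappa\Theta^2,\qquad D_\pm\tau=h\mp r\Theta .$$

For a positive weight $\chi(\tau)$, define $\theta$ by $\chi'/\chi=-\theta\kappa$. Combining these identities with (5.10), we get

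$$D_\pm(\chi\alpha_\pm)=\chi\,(E_\pm-\kappa Q_\pm), \tag{5.11}$$

$$Q_\pm=\theta h^2\pm\big((1-\theta)(2r-1)+\theta r\big)h\Theta+(1-\theta)r\Theta^2,$$

$$E_\pm=-kh-\sqrt\beta\,B_uh\pm B_uu_t/c .$$

Here $\theta=3/4$ for $\chi_1$, and $\theta=\bar\rho/(3\kappa)\le1/3$ for $\chi_2$. Let $A=|h|+|\Theta|$ and $S=|\alpha_\pm|$.

**Claim:** *In both (a) and (b),*

$$\kappa Q_\pm\ge\bar\rho AS/16,\qquad |E_\pm|\le\tfrac32\omega A+5\Gamma cAS. \tag{5.12}$$

**Proof of Claim:** Suppose first that $\pm h\Theta\ge0$. This covers (b), and (a) when $\Theta\le0$. Then $S=A$ and $Q_\pm\ge\theta h^2+(1-\theta)\Theta^2/2$. By (5.5), $\kappa Q_\pm\ge\bar\rho A^2/16$ for $\chi_1$, and $\kappa Q_\pm\ge\bar\rho A^2/6$ for $\chi_2$. The bound on $E_\pm$ follows from

$$|F|\le\sqrt2\,c|\Theta|,\qquad k\le\omega+\Gamma|F|,\qquad |B_u|\le\Gamma c|\Theta|,\qquad |u_t|\le\tfrac32|F|+\omega\delta,$$

together with $\Gamma\delta\le1/2$ and $\sqrt2+\sqrt{3/2}+3/\sqrt2<5$.

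The remaining case is (a) with $\Theta>0$. Here $S=|h|-\Theta>0$ may be much smaller than $A$, and we use that $k$ is affine on $[0,+\infty)$. Since $F>0$, we have

$$\beta=1-\sigma u,\qquad B=F\sqrt\beta,\qquad r=1,\qquad u_t=\beta F-\omega u .$$

Substitution gives

$$Q_\pm=\tfrac14S\,(3|h|-\Theta)\ge\tfrac14AS,\qquad E_\pm=-\omega h-\frac\sigma2F\alpha_\pm\pm\frac{\sigma\omega u}{2\beta}\Theta,$$

and (5.12) follows. ◁

Let $y=\chi S$, which is $y_1$ in (a) and $y_2$ in (b). Since $\chi\le1$, we have $S\ge Y_0$, so $\frac32\omega\le\bar\rho S/64$. Also $5\Gamma c\le\bar\rho/32$ by (5.7). Thus (5.11) and (5.12) give $D_\pm(\chi\alpha_\pm)\le-\nu\chi AS\le-\nu y^2$. ◁

**Proof of Theorem 3.2:** Consider a regular solution on $[0,T]$. We will bound $T$. All constants below depend only on the model and on the data in $[a,b]$; in particular, they are independent of $T$ and of the solution.

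By hypothesis $w_\infty(0)=0$, and on every small interval $[0,\xi]$ the function $w_\infty$ is non-negative and not identically zero. By Lemma 5.1, on the line $m=0$ we have $u=u^0$, $h=\tau^0_t$ and $P=c=R=0$.

We select $t_1\ge0$, a small $\xi_0>0$, a constant $M>Y_0$ and a function $t_*:[0,\xi_0]\to[t_1,+\infty]$ with the following properties.

**(P1)** On $\{t_1\}\times[0,\xi_0]$ and on $[t_1,T]\times\{0\}$, we have $Z\le\delta/2$ and $y_1,y_2<M$.

**(P2)** For $m\in[0,\xi_0]$ and $t<t_*(m)$, we have $P=F=0$ and $u=u^0$. Moreover, with $u^0(+\infty,m)=0$,

$$\tfrac12u^0(t_*(m),m)^2+V(\tau(0,m))\le Cw_\infty(m)^2 .$$

In case (i), take $t_*$ from Lemma 5.1. Choose $t_1$ so large that every state with $\tau\ge\lambda$ and $|u|\le e^{-\omega t_1}v_{\max}$ has $Z\le\delta/2$. Then choose $\xi_0$ so that $w_0\le w_0(0)/2<0$ and $t_*>t_1$ on $[0,\xi_0]$. Both properties follow from Lemma 5.1 and the formula $e^{-\omega t_*}=w_\infty/(w_\infty-w_0)$.

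In case (ii), take $t_1=0$ and $t_*\equiv0$. Here $u^0=0$, $w_0=w_\infty$ and $V(\lambda-w_0)\le Cw_0^2$, so both properties hold for small $\xi_0$.

We may assume that $T\ge2t_1+8$.

**Claim 1:** *There is a constant $\xi_1\in(0,\xi_0]$ such that $Z<\delta$ on $[t_1,T-1]\times[0,\xi_1]$.*

**Proof of Claim 1:** Let $\xi\in(0,\xi_0]$, and suppose that $t_2\in(t_1,T-1]$ is the first time after $t_1$ at which $Z$ reaches $\delta$ on $[0,\xi]$. Apply Lemma 5.2 with $t_3=t_2+1$. Then $Z\le\delta$ on the compact set

$$\Omega=\big([t_1,t_2]\times[0,\xi]\big)\cup\{(t,m):t_2\le t\le t_3,\ 0\le m\le\gamma(t)\}.$$

Let $\Lambda(t)=M+2/(\nu(t_3-t))$, so that $0<\Lambda'\le\nu\Lambda^2/2$. The quotient $y_1/\Lambda$ extends continuously by zero to $t=t_3$. Suppose that its maximum over $\Omega$ is at least $1$. By (P1), the maximum is attained at a point with $t_1<t<t_3$ and $m>0$, and Lemma 5.3(a) applies there.

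If $h\le0$, then $Y=-\chi_1\alpha_+/\Lambda$ also attains its maximum at this point, and

$$\Lambda D_+Y\ge\nu y_1^2-\tfrac\nu2y_1\Lambda>0 .$$

This is impossible, because $\Omega$ contains a curve leaving the point in the direction $(1,-c\sqrt\beta)$. That curve is the graph of $\gamma$ if the point lies on it, and a short segment otherwise.

If $h>0$, then $Y=\chi_1\alpha_-/\Lambda$ attains its maximum at the point, and $\Lambda D_-Y\le-\nu y_1^2<0$. This is also impossible, because $\Omega$ contains a short segment leaving the point in the direction $(-1,-c\sqrt\beta)$.

Hence $y_1\le M+2/\nu$ on the rectangle $[t_1,t_2]\times[0,\xi]$. Where $F<0$ we have $-F\le\sqrt2\,c|\Theta|\le\sqrt2\,c^{1/4}y_1$. Since $c\le1$ and $P(t,0)=0$, on this rectangle

$$P_m=-F\le Cc^{1/4},\qquad P\le C\xi, \tag{5.13}$$

with $C$ independent of $\xi$ and $t_2$.

Define $\delta_1>0$ by $\int_{-\delta_1}^0dl/q(l)=\delta/2$. Both $R$ and $c$ tend to zero with $P$. We can therefore fix $\xi=\xi_1$ so small that (5.13) implies $R\le\delta/4$ and $F\ge-\mu\delta_1$.

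By (P1), $u(t_1,m)\ge-\delta_1$, and by (5.1), $u_t>0$ whenever $u<-\delta_1$. Thus $u\ge-\delta_1$ and $z_2\le3\delta/4$ on the rectangle. Next consider a maximum point of $z_1$ on the rectangle. If $t=t_1$ or $m=0$, then $z_1\le\delta/2$. Otherwise $(\partial_t+c\,\partial_m)z_1\ge0$, so (5.6) gives $u\le0$ and $z_1\le R\le\delta/4$. Therefore $Z\le3\delta/4$ on the rectangle, which contradicts the definition of $t_2$. ◁

**Claim 2:** *On $[0,T-2]\times[0,\xi_1/2]$ we have $F^2\le C\sqrt P$.*

**Proof of Claim 2:** On $[t_1,T-1)\times[0,\xi_1)$ define

$$\Lambda(t,m)=M+\frac4\nu\left(\frac1{T-1-t}+\frac1{\xi_1-m}\right).$$

By Claim 1, $c\sqrt\beta\le2$, so $|D_\pm\Lambda|\le\nu\Lambda^2/2$. If $\sup(y_2/\Lambda)\ge1$, then by (P1) the supremum is attained at an interior point. Let $W$ be $\chi_2\alpha_\pm$ or $\chi_2h$, according as part (b) or (c) of Lemma 5.3 applies there. Then $|W|\le y_2$, with equality at the point, so the gradient of $W/\Lambda$ vanishes there. It follows that $|D_\pm W|\le\nu y_2\Lambda/2\le\nu y_2^2/2$. This contradicts Lemma 5.3; note that $D_\pm=\partial_t$ when $c=0$.

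Hence $y_2\le C$ on $[t_1,T-2]\times[0,\xi_1/2]$. Since $\chi_2\ge e^{-1/3}$ where $c>0$, we obtain $|F|\le Cc$, and (5.9) gives the claim for $t\ge t_1$. For $t<t_1$ we have $F=0$ by (P2). ◁

It remains to use a localized moment identity. Let $\xi\in(0,\xi_1/2]$ and $\varphi(m)=\xi-m$. For $s\in[t_1,T-2]$ define

$$\Pi=\int_0^s\!\!\int_0^\xi P\,dm\,dt,\qquad J=\int_0^s\!\!\int_0^\xi\varphi Fu\,dm\,dt,$$

$$U=\int_0^\xi\varphi\int_{\min(s,t_*(m))}^su^2\,dt\,dm,\qquad I=\int_0^\xi\varphi^2w_\infty\,dm>0 .$$

Since $Fu=-(Pu)_m-V(\tau)_t$ and $P(t,0)=0$, and since $|u|\le\delta$ wherever $P>0$ in this strip, integration by parts gives

$$-\delta\Pi-\int_0^\xi\varphi V(\tau(s,m))dm\le J\le\delta\Pi+\int_0^\xi\varphi V(\tau(0,m))dm. \tag{5.14}$$

For each $m$ with $t_*(m)<s$, integrate $\mu u^2\le Fu-uu_t$ from $t_*(m)$ to $s$, and then integrate against $\varphi$. Inequality (5.8) implies $\int_0^\xi\varphi w_\infty^2dm\le CI$. With (P2) and (5.14), we conclude that

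$$\mu U\le\delta\Pi+C_1I. \tag{5.15}$$

Let $\hat k=k(F)-\omega-\sigma F$. By (5.4) and Claim 2, $|\hat k|\le C\sqrt P$, and $P$ vanishes for $t<t_*(m)$. For every $\eta>0$, Young's inequality gives

$$\left|\int_0^s\!\!\int_0^\xi\varphi\hat ku\,dm\,dt\right|\le\eta U+\frac{C_2\xi}{\eta}\Pi . \tag{5.16}$$

The constants $C_1,C_2$ do not depend on $\xi$ or $\eta$. Fix $\eta$ with $\eta\delta\le\mu/8$ and $\eta C_1\le\mu\omega/4$. Then fix $\xi$ with $C_2\xi\le\eta/8$. By (5.15), the right side of (5.16) is at most $\Pi/4+\omega I/4$.

The difference $\tilde u=u-u^0$ vanishes for $t=0$ and for $m=0$. It satisfies

$$\tilde u_t+\omega\tilde u=-P_m-\sigma Fu-\hat ku,\qquad \int_0^s\tilde u(t,m)dt=\int_0^m(\tau-\tau^0)(s,l)dl .$$

Multiplying the first equation by $\varphi$ and integrating, we obtain

$$\Pi+\int_0^\xi\left(\varphi\tilde u+\frac\omega2\varphi^2(\tau-\tau^0)\right)(s,m)dm=-\sigma J-\int_0^s\!\!\int_0^\xi\varphi\hat ku\,dm\,dt .$$

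By (5.2), at time $s$ we have $\tau-\tau^0\ge w_\infty-(\lambda-\tau)^+-Ce^{-\omega s}$. Also $V(\tau)\le C(\lambda-\tau)^+$ and $\sigma\delta\le1/2$. Together with (5.14) and (5.16), these inequalities yield

$$\frac14\Pi+\frac\omega4I\le C_3\left(e^{-\omega s}+\int_0^\xi\big(\varphi|u|+(\lambda-\tau)^+\big)(s,m)dm\right). \tag{5.17}$$

The right side is bounded by a constant. So $\Pi$ is bounded, and by (5.15) so is $U$. Taking $s=T-2$ and recalling that $u=u^0$ before $t_*(m)$, we get

$$\int_0^{T-2}\!\!\int_0^\xi(P+\varphi u^2)\,dm\,dt\le C_4 .$$

Hence there is $s\in[T/2,T-2]$ with $\int_0^\xi(P+\varphi u^2)(s,m)dm\le4C_4/T$. Use this $s$ in (5.17). Apply the Cauchy–Schwarz inequality to the term $\varphi|u|$, and apply (5.3) with a fixed small $\varepsilon$ such that $C_3\xi\varepsilon\le\omega I/8$. The result is

$$\frac\omega8I\le C_5\left(e^{-\omega T/2}+T^{-1/2}+T^{-1}\right).$$

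Since $I>0$, this bounds $T$. Any $T^*$ larger than both this bound and $2t_1+8$ has the required property. ◁

**Proof of Theorem 3.1:** Suppose that (3.1) holds. Then $\inf v_0'>-\omega$, because $\inf\rho_0>0$. The pressureless solution of Section 2.2 therefore exists, is regular, and satisfies (2.4). Since $w_0<0$ and $w_\infty\le0$, formula (5.2) shows that its density stays below $\bar\rho$ and its speed stays in $[0,v_{\max}]$. Hence it solves (2.1)–(2.3) with $\Xi\equiv0$. Every point is free, so Lemma 5.1 gives uniqueness among classical solutions. This part does not use (A1), (A2).

Suppose that (3.1) fails, and consider a component of the open set $\{\psi>0\}$. On it,

$$v_0'<-\omega\big(1-\sup\rho_0/\bar\rho\big)<0 .$$

Since $v_0$ is bounded, the component is a bounded interval $(a,b)$, and $\psi(a)=\psi(b)=0$. Case (i) of Theorem 3.2 applies. ◁

**Proof of Theorem 3.3:** Let $N=\int_a^b\rho_0dx$. By Lemma 5.1, $P=0$ and $u=u^0$ at $m=0$ and $m=N$. Consequently,

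$$\int_0^N(\lambda-\tau)dm=\int_0^N(\lambda-\tau^0)dm,$$

and the right side tends to $\bar\rho^{-1}\int_a^b\psi\,dx>0$ as $t\to+\infty$. By (5.3), there are $p_0,t_0>0$, independent of the solution, such that $\int_0^NP\,dm\ge p_0$ for $t\in[t_0,T]$. Equations (5.1) also give

$$\frac d{dt}\int_0^N\left(\tfrac12u^2+V\right)dm=-\int_0^Nku^2dm,\qquad \frac d{dt}\int_0^Nmu\,dm=\int_0^NP\,dm-\int_0^Nmku\,dm .$$

The first identity bounds $\int_0^T\!\int_0^Nku^2\,dm\,dt$ by the initial energy. Integrate the second identity, and use the boundedness of $u$ and the Cauchy–Schwarz inequality. This gives

$$p_0(T-t_0)\le C+C\Big(T\sup_{[0,T]\times\Re}k(\Xi)\Big)^{1/2},$$

which implies (3.2) for large $T$.

For the last assertion, sufficiency was shown in the proof of Theorem 3.1. If (3.1) fails, the endpoints $a,b$ found in that proof are free and $\int_a^b\psi\,dx>0$. Then (3.2) excludes a global solution with bounded $\Xi$. ◁

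**Proof of Proposition 3.4:** The function $t_*=\omega^{-1}\ln(1-w_0/w_\infty)$ is analytic on $\{w_\infty>0\}$, tends to $+\infty$ at the boundary of this set, and equals $+\infty$ elsewhere. It has a minimum $t_0>0$, and the set $\{t_*\le t_0+1\}$ is compact modulo the period.

Replace $c^2$ by its analytic continuation from $\tau<\lambda$, and replace $k$ by its affine expression near $0$. In the variables $s=t-t_*(m)$ and $m$, system (5.1) reads

$$\tau_s+t_*'u_s=u_m,\qquad u_s=(1-k'(0)u)\,c^2(\tau)\,(\tau_m-t_*'\tau_s)-\omega u .$$

Since $c^2(\lambda)=0$, it can be solved for $(\tau_s,u_s)$ near $\tau=\lambda$. The Cauchy–Kovalevskaya theorem gives a unique analytic solution near $\{s=0,\ t_*\le t_0+1\}$ that agrees with $(\tau^0,u^0)$ on $s=0$.

For this solution $c^2=O((\lambda-\tau)^2)=O(s^2)$. Comparing the equations with those for $(\tau^0,u^0)$ gives first $u-u^0=O(s^3)$ and then $\tau-\tau^0=O(s^3)$. Since $\tau^0_t<0$ on $s=0$, we have $\tau<\lambda$ for small $s>0$. There $F$ is small, so the original equations hold. The constraints (2.3) also hold, because they are strict on $s=0$.

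For $T$ slightly larger than $t_0$, use this solution on $\{t_*(m)<t\le T\}$ and (5.2) elsewhere. The resulting pair is periodic, of class $C^2$, and solves (5.1). Returning to the road coordinate through $X_m=\tau$ and $X_t=v^*+u$ gives the required regular solution. ◁

## 6. Conclusions

Under (A1), (A2), and for admissible data with $\sup\rho_0<\bar\rho$, the small-density condition of [5] can be weakened exactly to (3.1). The global regular solutions are precisely those in which the repulsion is never activated. The microscopic model has global solutions for every number of vehicles, so a macroscopic description of interacting traffic that starts from such data and is valid for all times must use less regular solutions.

Several questions remain open. The proof does not identify which derivative becomes singular, and it does not give the sharp lifespan. For solutions that are only $C^1$, Theorem 3.3 shows that the interaction force is unbounded on any global solution, but not that breakdown occurs in finite time. Finally, continuation through a shock would require a definition of the product $k(\Xi)(v-v^*)$ at a discontinuity, where $\Xi$ is a measure.
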